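# Optimal Randomized Block Cubic Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doikov and Richtárik (2018) introduced a randomized block cubic Newton method for a convex objective made of a smooth coupling term, $n$ block terms with Lipschitz Hessians, and a separable nonsmooth term. Their method needs $O(n(LD^2+\mathcal H D^3)/\varepsilon)$ block oracle calls. We give a method that uses, in expectation,
$$O\Big(n\log 2n+\sum_i L_i^{1/2}\,\frac{D}{\sqrt\varepsilon}\Big)\qquad\text{and}\qquad O\Big(n+\Big(\sum_i\mathcal H_i^{1/3}\Big)^{6/7}\Big(\frac{D^3}{\varepsilon}\Big)^{2/7}\Big)$$
calls to the coupling term and to the block terms, respectively. We prove lower bounds for all randomized methods. They show that the second count is optimal up to a constant, and that the first is optimal apart from its additive term. The second count improves by a factor of at least $n^{1/7}$ on the leading term given by optimal full-space and finite-sum second-order methods. We also obtain an accelerated linear rate under strong convexity, and extend the second bound to arbitrary convex coupling.

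## 1 Introduction

This paper determines how many derivative evaluations are needed to solve
$$\min_{x\in\mathbb R^N}\;F(x):=g(x)+\sum_{i=1}^n\phi_i(x_{(i)})+\sum_{i=1}^n\psi_i(x_{(i)}),\tag{1}$$
where $x_{(1)},\dots,x_{(n)}$ are blocks of coordinates and all terms are convex. The partial gradient of $g$ in block $i$ is $L_i$-Lipschitz along that block. The Hessian of $\phi_i$ is $\mathcal H_i$-Lipschitz and may be unbounded. The functions $\psi_i$ are known explicitly and may be nonsmooth.

### 1.1 Block Oracles

We count two kinds of operations separately. A *$g$-call* returns one partial gradient $\nabla_i g(x)$. A *$\phi$-call* returns the value, gradient and Hessian of one $\phi_i$ at one point. Their numbers are denoted by $\mathcal N_g$ and $\mathcal N_\phi$. Let $D$ bound the distance from the starting point to a solution, let $L$ be the global smoothness constant of $g$, and put
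$$\mathcal H_F:=\max_i\mathcal H_i,\qquad \Sigma_L:=\sum_iL_i^{1/2}\le nL^{1/2},\qquad \Sigma_H:=\sum_i\mathcal H_i^{1/3}\le n\mathcal H_F^{1/3}.$$
The notation $O(\cdot)$ hides absolute constants only.

### 1.2 Related Work

Problem (1) and the randomized block cubic Newton method (RBCN) are due to Doikov and Richtárik (2018). For convex problems they prove a rate of order $1/\varepsilon$. Under further curvature assumptions on $g$ they obtain $1/\sqrt\varepsilon$ and linear rates. Hanzely et al. (2020) give similar non-accelerated rates without separability of the smooth part.

When $\phi=0$, accelerated coordinate methods attain the rate $1/\sqrt\varepsilon$ (Nesterov, 2012; Fercoq and Richtárik, 2015; Qu and Richtárik, 2016). For smooth problems, importance sampling gives the constant $\Sigma_L$ (Allen-Zhu et al., 2016; Nesterov and Stich, 2017).

When $g=0$, cubic regularization (Nesterov and Polyak, 2006) can be accelerated to $O((\mathcal H_FD^3/\varepsilon)^{2/7})$ iterations (Monteiro and Svaiter, 2013; Kovalev and Gasnikov, 2022; Carmon et al., 2022). This is optimal for a single block (Arjevani et al., 2019). Each iteration evaluates all $n$ blocks, so the number of $\phi$-calls is of order
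$$n\,(\mathcal H_FD^3/\varepsilon)^{2/7}.\tag{2}$$

Recent finite-sum methods do not improve on (2) here. Write $\sum_i\phi_i$ as the average of the functions $n\phi_i$.

- Tsedenov and Kovalev (2026) need $O(n\log 2n+n^{6/7}(\bar{\mathcal H}D^3/\varepsilon)^{2/7})$ calls, where $\bar{\mathcal H}$ is a mean-square Lipschitz constant of the Hessians. In our setting $\bar{\mathcal H}=\sqrt n\,\mathcal H_F$, which gives (2).
- Zhang et al. (2026a) need $\tilde O(n+n^{5/7}(\hat{\mathcal H}D^3/\varepsilon)^{2/7})$ calls, where $\hat{\mathcal H}$ is the largest individual constant. In our setting $\hat{\mathcal H}=n\mathcal H_F$, which again gives (2).

Lazy Hessian methods (Doikov et al., 2023; Zhang et al., 2026b) save Hessians, but evaluate the full gradient at every step.

Sliding schemes separate the costs of different terms of a sum. See Lan and Ouyang (2022), and Ivanova et al. (2020) for coordinate oracles. Kamzolov et al. (2020) develop sliding for tensor methods and ask how to combine oracles of different orders optimally. Nesting a coordinate method inside an optimal second-order method in this way still refreshes all blocks at each outer step. To our knowledge, (2) is the best bound on $\mathcal N_\phi$ available so far.

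### 1.3 Contributions

The table lists the leading terms in the convex case. For RBCN, $D$ is the radius of the initial level set.

| Method | $\mathcal N_g$ | $\mathcal N_\phi$ |
|---|---|---|
| RBCN | $n(LD^2+\mathcal H_FD^3)/\varepsilon$ | $n(LD^2+\mathcal H_FD^3)/\varepsilon$ |
| Accelerated coordinate descent ($\phi=\psi=0$) | $\Sigma_LD/\sqrt\varepsilon$ | not applicable |
| Optimal full-space or finite-sum ($g=\psi=0$) | not applicable | $n(\mathcal H_FD^3/\varepsilon)^{2/7}$ |
| **Theorem 1** | $\Sigma_LD/\sqrt\varepsilon$ | $\Sigma_H^{6/7}(D^3/\varepsilon)^{2/7}$ |
| **Lower bound, Theorem 3** | $\Sigma_LD/\sqrt\varepsilon$ | $\Sigma_H^{6/7}(D^3/\varepsilon)^{2/7}$ |

- One method attains both bounds at once, and all of its subproblems involve a single block. The gain over (2) is $n^{1/7}$ for equal $\mathcal H_i$, and approaches $n$ when one $\mathcal H_i$ dominates.
- For $\mu$-strongly convex $g$, RBCN has the term $n(\mathcal H_FD/\mu)^{1/2}\log(1/\varepsilon)$. We replace it by $\Sigma_H^{6/7}(D/\mu)^{2/7}$, with no logarithmic factor (Theorem 2).
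- The bound on $\mathcal N_\phi$ holds for any explicitly known convex coupling, including nonseparable constraints (Theorem 4).

The method has two new parts. First, each block runs its own second-order acceleration and decides for itself when to refresh its Taylor model. This saves calls because a displacement of given Euclidean length cannot be large in many blocks. Second, a sampling rule with deadlines bounds the time between two visits to a block while keeping the gradient estimate unbiased.

The other ingredients are borrowed. The outer iteration follows Fercoq and Richtárik (2015) and Qu and Richtárik (2016). Contracted models come from Doikov and Nesterov (2020), and the extragradient correction from Monteiro and Svaiter (2013). Giving a long step a reduced weight, instead of rejecting it, is the idea of Carmon et al. (2022). Related combinations appear in Agafonov et al. (2026) and Tsedenov and Kovalev (2026). Refreshing only the coordinates that have moved goes back to Karmarkar (1984). Our lower bound uses chain functions as in Arjevani et al. (2019), with the flat regions and random rotations of Woodworth and Srebro (2016).

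### 1.4 Contents

Sections 2 and 3 fix the notation and assumptions. Section 4 defines the sampling and Section 5 the method. Section 6 states the upper and lower bounds, and Section 7 gives an application. The longer proofs are in the appendix.

## 2 Block Structure

We write $\mathbb R^N=\mathbb R^{N_1}\times\dots\times\mathbb R^{N_n}$ and use Euclidean and spectral norms. For a symmetric matrix $\mathbf A\succeq0$, put $\|x\|_{\mathbf A}^2=\langle\mathbf Ax,x\rangle$. The diagonal blocks of $\mathbf A$ are $\mathbf A_{ii}$, and $\operatorname{diag}(\mathbf V_i)$ is the block-diagonal matrix with blocks $\mathbf V_i$. The triangle inequality for $\|\cdot\|_{\mathbf A}$ gives
$$\|x\|_{\mathbf A}\le\sum_i\|x_{(i)}\|_{\mathbf A_{ii}}.\tag{3}$$

## 3 Assumptions

We use the convexity and smoothness assumptions of Doikov and Richtárik (2018).

**Assumption 1 (Convexity).** Each $\phi_i$ is convex, and each $\psi_i$ is proper, closed and convex. For some symmetric $\mathbf G\succeq0$ and all $x,y$,
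$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\tfrac12\|y-x\|_{\mathbf G}^2.$$

**Assumption 2 (Smoothness of $g$).** For some symmetric $\mathbf A\succeq0$ and all $x,y$,
$$g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\tfrac12\|y-x\|_{\mathbf A}^2.$$

**Assumption 3 (Smoothness of $\phi_i$).** The Hessian of $\phi_i$ is $\mathcal H_i$-Lipschitz on $\mathbb R^{N_i}$.

We set $\mu=\lambda_{\min}(\mathbf G)$, $L=\|\mathbf A\|$ and $L_i=\|\mathbf A_{ii}\|$. Increasing the constants by an arbitrarily small amount, we may assume $\mathbf A\ne0$ and $\mathcal H_i>0$.

We fix a minimizer $x^*$, with $F^*=F(x^*)$, and a starting point $x^0\in\operatorname{dom}F$. Level sets need not be bounded. Constraints on individual blocks are included in the $\psi_i$. Constraints that couple blocks are treated in Section 6.5.

## 4 Sampling of Blocks

Iterations are numbered $k=k_0+1,\dots,K$, where $k_0\ge0$. Each block has an integer parameter $M_i\ge1$, a *level* $j_{k,i}$ and a *deadline* $\bar k_i$. Initially $j_{k_0,i}=\min\{k_0,M_i\}$ and $\bar k_i=k_0+3M_i$. At iteration $k$ put
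$$j_{k,i}=\min\{j_{k-1,i}+1,\;M_i,\;\bar k_i-k+1\},\qquad p_{k,i}=\frac{2}{j_{k,i}+1}.\tag{4}$$
Given the past, each block $i$ enters the set $S_k$ independently with probability $p_{k,i}$. If $i\in S_k$, its deadline is reset to $\bar k_i=k+3j_{k,i}$. A block that reaches its deadline has level $1$ and is selected with certainty.

For a parameter $\alpha>0$ define the weights
$$a_k=\alpha k,\qquad W_k=\frac{\alpha k(k+1)}2,\qquad c_{k,i}=\frac{a_k}{p_{k,i}},\qquad B_{k,i}=W_k-c_{k,i}.$$

**Lemma 1.** The following hold for every block $i$.

(a) For $k>k_0$ we have $1/M_i\le p_{k,i}\le1$, and $B_{k,i}$ is nonnegative and nondecreasing in $k$.

(b) If $i$ is selected at $k'\le k$ and at no iteration strictly between $k'$ and $k$, then $W_k-B_{k',i}\le16c_{k',i}$.

(c) The expected number of selections of $i$ is at most
$$6+\frac{24K}{M_i}+6\ln\frac{M_i+1}{\min\{k_0,M_i\}+1}.$$

Put $\tau=\sum_i1/M_i$ and $M=\max_iM_i$. By (c), $\tau$ plays the role of the minibatch size. The step sizes are given by a matrix $\mathbf V=\operatorname{diag}(\mathbf V_i)\succ0$ such that
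$$\mathbf A+\operatorname{diag}\big((M_i-1)\mathbf A_{ii}\big)\preceq\operatorname{diag}(\mathbf V_i/M_i).\tag{5}$$

**Lemma 2.** Each of the following choices satisfies (5).

(a) *Importance sampling:* $M_i=\lceil\min\{n,\Sigma_L/\sqrt{L_i}\}\rceil$ and $\mathbf V=4\Sigma_L^2\mathbf I$. Here $\tau\le2$ and $M\le n$.

(b) *Uniform minibatches:* $M_i=M$ and $\mathbf V=M^2L\mathbf I$. Here $\tau=n/M$.

(c) *Block preconditioning:* $M_i=n$ and $\mathbf V\succeq2n^2\operatorname{diag}(\mathbf A_{ii})$.

**Proof.** In (a) we have $(M_i-1)\sqrt{L_i}\le\Sigma_L$ and $M_i\sqrt{L_i}\le2\Sigma_L$, so $(M_i-1)L_i\le2\Sigma_L^2/M_i$. By (3) and the Cauchy–Schwarz inequality,
$$\|x\|_{\mathbf A}^2\le\Big(\sum_iM_iL_i\Big)\sum_i\frac{\|x_{(i)}\|^2}{M_i}\le2\Sigma_L^2\sum_i\frac{\|x_{(i)}\|^2}{M_i}.$$
Also $1/M_i\le1/n+\sqrt{L_i}/\Sigma_L$, so $\tau\le2$. Part (b) follows from $L_i\le L$. Part (c) follows from $\mathbf A\preceq n\operatorname{diag}(\mathbf A_{ii})$, a consequence of (3). ∎

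## 5 Algorithm

In Sections 5.1 and 5.2 we consider one block and omit its index. Thus $\phi,\psi,\mathcal H,x^0,x^*$ refer to that block, and $f=\phi+\psi$. A radius $r>0$, common to all blocks, is fixed.

### 5.1 Phases

A *state* is a triple $\sigma=(B,u,v)$ consisting of a weight $B\ge0$, an average $u\in\operatorname{dom}\psi$ and a center $v$. Its *energy* is
$$\Phi(\sigma)=B\big(f(u)-f(x^*)\big)+\tfrac12\|v-x^*\|^2.$$
Convex combinations of states are formed in the variables $(B,Bu,v)$. If the resulting weight is zero, any $u\in\operatorname{dom}\psi$ may be used. Since $f$ is convex, $\Phi$ is convex under this operation.

A *phase* is the lifetime of one Taylor model.

**Opening** a phase at $\sigma$ costs one $\phi$-call. Let $\theta\in(0,1]$ solve $5r\mathcal HB\theta^3=1-\theta$, and put
$$h=5\mathcal H\theta^2,\qquad b=\frac1{rh},\qquad \hat u=(1-\theta)u+\theta v.$$
These definitions give
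$$\theta=\frac b{B+b},\qquad \frac1b=\frac{(5r\mathcal H)^{1/3}}{(B+b)^{2/3}}.\tag{6}$$
The model of the phase is the convex function
$$m(w)=\langle\nabla\phi(\hat u),w-v\rangle+\frac\theta2\langle\nabla^2\phi(\hat u)(w-v),w-v\rangle+\frac h3\|w-v\|^3+\psi(w).$$

The phase keeps a list of *pieces* $(t,w,s)$, initially empty. Each piece has a weight $t\ge0$, a point $w$ and a subgradient $s\in\partial m(w)$. With $d=w-v$, the *load* of the piece is $t(1/b+h\|d\|)$, and its *dissipation* is $e=\frac h4\|d\|^3$. The list is *admissible* if its total load is at most $1$. Sums without an index run over pieces.

**Closing** the phase costs at most one $\phi$-call and returns a state $\sigma^+$. Let $\omega=\sum t$. If $\omega=0$, then $\sigma^+=\sigma$. Otherwise put $\bar w=\sum tw/\omega$, $\bar d=\bar w-v$ and
$$\delta=\nabla\phi(\hat u+\theta\bar d)-\nabla\phi(\hat u)-\theta\nabla^2\phi(\hat u)\bar d,$$
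$$B^+=B+\omega,\qquad u^+=\frac{Bu+\omega\bar w}{B+\omega},\qquad v^+=v+\sum t\,(h\|d\|d-\delta).$$

A *renewal* closes a phase and opens a new one at $\sigma^+$. The *weight* of a phase is $B+\sum t$ and its *moment* is $Bu+\sum tw$. Renewals preserve both.

**Lemma 3.** If the list is admissible, then
$$\Phi(\sigma^+)\le\Phi(\sigma)+\sum t\big[\langle s,w-x^*\rangle-e\big].\tag{7}$$
Moreover, a piece of this list that raises the weight of the phase from $B'$ to $B'+t$ has load at most
$$11(r\mathcal H)^{1/3}\big[(B'+t)^{1/3}-(B')^{1/3}\big]+\frac{4te}{r^2}.\tag{8}$$

### 5.2 The Block Solver

The outer method asks a block for a point and keeps that point until the block is selected again. The weight that the point receives is therefore known only afterwards. For this reason the solver first plans for the largest possible weight, and later commits the part that was used.

> **Algorithm 1: Block solver.** The memory is one open phase with an admissible list.
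>
> **Plan**$(q,T)$, for a strongly convex quadratic $q$ and $T>0$, works on a copy of the memory.
> 1. Compute $w=\arg\min(m+q)$. Append $(t,w,-\nabla q(w))$, taking the largest $t$ for which the list stays admissible and the total weight appended in this call is at most $T$.
> 2. If that total is less than $T$, renew the phase and go to step 1.
> 3. Return the weighted average of all points appended in this call.
>
> **Commit**$(\gamma)$, for $0\le\gamma\le T$, updates the memory according to the last plan.
> 1. If the plan made no renewal, append its single piece to the memory, with weight $\gamma$ in place of $T$.
> 2. Otherwise close the memory and the copy, obtaining states $\sigma'$ and $\sigma''$. The new memory is a phase opened at $(1-\gamma/T)\sigma'+(\gamma/T)\sigma''$.

**Lemma 4.** Every call of Plan terminates. Suppose the solver opens its first phase at $(\gamma_0,x^0,x^0)$ and then executes Plan$(q_l,T_l)$ and Commit$(\gamma_l)$ for $l=1,\dots,J$. Let $w_l$ be the output of plan $l$, and let $e_l\ge0$ be the weighted average dissipation of the pieces it appends. Put $w_0=x^0$ and $\Gamma_l=\gamma_0+\dots+\gamma_l$.

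If $\Gamma_J>0$, then $\bar x=\sum_{l=0}^J\gamma_lw_l/\Gamma_J$ satisfies
$$\Gamma_J\big(f(\bar x)-f(x^*)\big)\le\gamma_0\big(f(x^0)-f(x^*)\big)+\tfrac12\|x^0-x^*\|^2-\sum_{l=1}^J\gamma_l\big[\langle\nabla q_l(w_l),w_l-x^*\rangle+e_l\big].\tag{9}$$
The number of $\phi$-calls is at most
$$1+\sum_{l=1}^JT_l\left[\frac{55(r\mathcal H)^{1/3}}{(\Gamma_{l-1}+T_l)^{2/3}}+\frac{20e_l}{r^2}\right].\tag{10}$$

### 5.3 The Main Method

Each block has its own instance of Algorithm 1.

> **Algorithm 2: Accelerated block cubic Newton method.**
>
> **Parameters:** $M_i$ and $\mathbf V$ satisfying (5), integers $0\le k_0<K$, and $\alpha,r>0$.
>
> **Initialization:** $x^{k_0}=z^{k_0}=x^0$.
>
> For $k=k_0+1,\dots,K$:
> 1. Set $y^k=(W_{k-1}x^{k-1}+a_kz^{k-1})/W_k$ and draw $S_k$ by (4).
> 2. For $i\notin S_k$, set $z^k_{(i)}=z^{k-1}_{(i)}$.
> 3. For each $i\in S_k$:
>    - If this is the first selection of $i$, open a phase at $(B_{k,i},x^0_{(i)},x^0_{(i)})$. Otherwise call Commit$(B_{k,i}-B_{k',i})$, where $k'$ is the previous selection of $i$.
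>    - Set $z^k_{(i)}=\text{Plan}(q_{k,i},16c_{k,i})$, where
> $$q_{k,i}(w)=\langle\nabla_ig(y^k),w\rangle+\frac{\alpha}{c_{k,i}}\|w-z^{k-1}_{(i)}\|_{\mathbf V_i}^2.$$
> 4. For all $i$, set $x^k_{(i)}=y^k_{(i)}+\dfrac{c_{k,i}}{W_k}\big(z^k_{(i)}-z^{k-1}_{(i)}\big)$.

By Lemma 1(a,b), the argument of every Commit lies in the allowed range. Below we specify $\alpha$ by prescribing $W_K$.

## 6 Convergence Results

### 6.1 Convex Loss

**Theorem 1.** Let Assumptions 1–3 and (5) hold. Let $\varepsilon>0$, and let $D\ge\|x^0-x^*\|$ and $D_{\mathbf V}\ge\|x^0-x^*\|_{\mathbf V}$ be positive. Run Algorithm 2 with
$$k_0=0,\qquad K=\Big\lceil\frac{2D_{\mathbf V}}{\sqrt\varepsilon}\Big\rceil,\qquad W_K=\frac{D^2}\varepsilon,\qquad r=\Big(\frac{\varepsilon D^4}{\Sigma_H^3}\Big)^{1/7}.$$
Then $\mathbb EF(x^K)-F^*\le\varepsilon$, and
$$\mathbb E\mathcal N_g=O(n\log2M+\tau K),\qquad \mathbb E\mathcal N_\phi=O\Big(n+\Sigma_H^{6/7}\Big(\frac{D^3}\varepsilon\Big)^{2/7}\Big).$$
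In particular, importance sampling with $D_{\mathbf V}=2\Sigma_LD$ gives
$$\mathbb E\mathcal N_g=O\Big(n\log2n+\frac{\Sigma_LD}{\sqrt\varepsilon}\Big).$$

With uniform minibatches the number of iterations is $\lceil2\frac n\tau\sqrt{LD^2/\varepsilon}\,\rceil$. The corresponding bound for RBCN is of order $\frac n\tau(LD^2+\mathcal H_FD^3)/\varepsilon$.

For a guarantee with confidence $1-\rho$, make $\lceil\log_2(1/\rho)\rceil$ independent runs with accuracy $\varepsilon/2$ and keep the best output. This takes one evaluation of $F$ per run. By Markov's inequality, each run has error at most $\varepsilon$ with probability at least $1/2$.

### 6.2 Strongly Convex Loss

Assumption 1 and the optimality of $x^*$ imply
$$F(x)-F^*\ge\tfrac12\|x-x^*\|_{\mathbf G}^2.\tag{11}$$

**Theorem 2.** Let Assumptions 1–3 and (5) hold, with $\mu>0$. Choose $\kappa,D>0$ such that
$$\mathbf V\preceq\kappa\mathbf G,\qquad\|x^0-x^*\|\le D,\qquad\|x^0-x^*\|_{\mathbf V}^2\le\kappa\mu D^2.$$
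For $0<\varepsilon\le\mu D^2/2$, the restarts of Algorithm 2 specified in Appendix F produce $\hat x$ with $\mathbb EF(\hat x)-F^*\le\varepsilon$, using
$$\mathbb E\mathcal N_g=O\Big(n\log2M+\tau(M+\sqrt\kappa)\log\frac{\mu D^2}\varepsilon\Big),\qquad \mathbb E\mathcal N_\phi=O\Big(\Sigma_H^{6/7}\Big(\frac D\mu\Big)^{2/7}+n\log\frac{\mu D^2}\varepsilon\Big).$$

For importance sampling take $\kappa=4\Sigma_L^2/\mu$. Then any $D\ge\|x^0-x^*\|$ is allowed, and $\tau(M+\sqrt\kappa)=O(n+\Sigma_L/\sqrt\mu)$. Replacing $\varepsilon$ by $\rho\varepsilon$ gives error at most $\varepsilon$ with confidence $1-\rho$.

The two faster rates of RBCN contain a factor $1/\min\{\beta,1\}$. For serial sampling, $\beta$ is the largest number with $\beta\operatorname{diag}(\mathbf A_{ii})\preceq\mathbf G$. By (11), block preconditioning allows $D_{\mathbf V}^2=O(n^2(F(x^0)-F^*)/\beta)$ in Theorem 1 and $\kappa=2n^2/\beta$ in Theorem 2. Thus $\mathcal N_g$ depends on $\beta^{-1/2}$ in place of $\beta^{-1}$.

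### 6.3 Lower Bounds

Fix positive numbers $L_i$, $\mathcal H_i$ and $D$. Consider all problems (1) that satisfy Assumptions 1–3 with these constants and have a minimizer of norm at most $D$. The block dimensions are arbitrary, so the bounds concern dimension-free guarantees. A method may be randomized, may choose blocks adaptively and may query any points.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. If a method outputs $\hat x$ with $\mathbb EF(\hat x)-F^*\le\varepsilon$ on every problem of this class, then
$$\sup\mathbb E\mathcal N_\phi\ge c\Big(n+\Sigma_H^{6/7}\Big(\frac{D^3}\varepsilon\Big)^{2/7}\Big),\qquad n+\sup\mathbb E\mathcal N_g\ge c\,\frac{\Sigma_LD}{\sqrt\varepsilon},$$
where the suprema are over the class. Each bound holds even when calls of the other kind are free.

Theorems 1 and 3 determine the optimal $\mathcal N_\phi$ at every accuracy. They determine the optimal $\mathcal N_g$ up to the additive term $n\log2n$, which we do not claim is necessary.

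It is essential that the number of calls to a block can depend on the problem. Suppose a method queries all $\phi_i$ equally often in expectation, as RBCN and full-space methods do. Apply Theorem 3 with $n=1$ to the problems in which only a block with constant $\mathcal H_F$ is nonzero. That block must receive $\Omega((\mathcal H_FD^3/\varepsilon)^{2/7})$ calls, so no such method can beat (2).

### 6.4 Implementation Issues

A plan solves one cubic subproblem, plus one more per renewal. The total number of subproblems is therefore at most $\mathcal N_g+\mathcal N_\phi$, and each has the dimension of one block. We assume that they are solved exactly. A phase needs only running sums over its pieces.

The vector $W_k(x^k-z^k)$ changes only in the blocks of $S_k$. Hence $x^k$ and $y^k$ can be stored implicitly, as in Fercoq and Richtárik (2015). The method needs the constants appearing in the theorems. We have not optimized the numerical factors or tested the method experimentally.

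### 6.5 Extension of the Problem Class

Now let $F(x)=\Psi(x)+\sum_i\phi_i(x_{(i)})$, where $\Psi$ is any proper closed convex function. It may contain the indicator of a nonseparable set. We assume that $\Psi$ is known, and allow subproblems that involve all blocks.

Use the phases of Section 5.1 with $\psi_i=0$, opened at $(0,x^0_{(i)},x^0_{(i)})$, and take $r$ as in Theorem 1. Repeat the following steps until the total weight equals $D^2/\varepsilon$.

1. Compute $w\in\arg\min_x\{\Psi(x)+\sum_im_i(x_{(i)})\}$.
2. Append $(t,w_{(i)},\nabla m_i(w_{(i)}))$ to the list of every block $i$. Take the largest common $t$ that keeps all lists admissible and the total weight at most $D^2/\varepsilon$.
3. Renew the phases whose load equals $1$.

**Theorem 4.** Let the $\phi_i$ be convex and satisfy Assumption 3, and let $\|x^0-x^*\|\le D$. This deterministic method stops after at most
$$n+26\,\Sigma_H^{6/7}(D^3/\varepsilon)^{2/7}$$
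$\phi$-calls. The weighted average $\bar x$ of its points $w$ satisfies $F(\bar x)-F^*\le\varepsilon/2$.

## 7 Empirical Risk Minimization

Consider $\min_w\frac1n\sum_i\ell_i(\mathbf B_iw)+\Omega(w)$. The losses $\ell_i$ are convex with $\mathcal H$-Lipschitz Hessians, and the regularizer $\Omega$ is closed and strongly convex. As in the constrained reformulation of Doikov and Richtárik (2018), take the predictions $x_{(i)}=\mathbf B_iw$ as variables. Theorem 4 then applies with $\phi_i=\ell_i/n$ and
$$\Psi(x)=\min\{\Omega(w):\mathbf B_iw=x_{(i)}\text{ for all }i\}.$$

Let $\bar R^2\ge\frac1n\sum_i\|\mathbf B_i(w^0-w^*)\|^2$. Since $\Sigma_H=n^{2/3}\mathcal H^{1/3}$ and $D=\sqrt n\,\bar R$, the loss evaluations amount to
$$1+26\,(\mathcal H\bar R^3/\varepsilon)^{2/7}$$
passes over the $n$ losses. This count does not depend on $n$, and it excludes the work in the subproblems. On the same reformulation, (2) gives $n^{1/7}(\mathcal H\bar R^3/\varepsilon)^{2/7}$ passes.

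# Appendix

## A Proof of Lemma 1

We omit the block index, so in this proof $M$ means $M_i$.

(a) No deadline is passed without a selection. Hence $1\le j_k\le\min\{k,M\}$ for $k>k_0$, which gives the bounds on $p_k$. Moreover $B_k=\alpha k(k-j_k)/2$, and $k-j_k$ is nonnegative and nondecreasing.

(b) Put $j=j_{k'}\le k'$. Since $k\le k'+3j$,
$$W_k-W_{k'}\le\frac\alpha2\,3j(2k'+3j+1)\le\frac\alpha2\,3j(5k'+1)\le15\,\frac{\alpha k'(j+1)}2=15c_{k'}.$$
Now add $W_{k'}-B_{k'}=c_{k'}$.

(c) By (4) and the rule for resetting deadlines, $j_k-j_{k-1}\in\{-1,0,1\}$. Call iteration $k$ an *ascent* if $j_k=j_{k-1}+1$. Let $X$ be the expected number of selections at ascents, and $Y$ the expected number at other iterations.

The quantity $\sum_{l=1}^{j_k}2/(l+1)$ increases by $p_k$ at an ascent. At any other iteration it decreases by at most $p_k$. Both $p_k$ and the type of iteration $k$ are determined before $S_k$ is drawn. Summing over $k$ and taking expectations therefore gives
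$$X\le Y+2\Lambda,\qquad\Lambda:=\ln\frac{M+1}{j_{k_0}+1}.$$

Consider a selection at level $j\le M/2$. As long as no new selection occurs, the next $j$ iterations are ascents. The probability that none of them selects the block is
$$\prod_{l=j+1}^{2j}\frac{l-1}{l+1}=\frac{j+1}{4j+2}\le\frac13.$$
So the following selection fails to occur at an ascent with conditional probability at most $1/3$.

At levels above $M/2$ we have $p_k\le4/M$, so the expected number of selections at such levels is at most $4K/M$. Counting the first selection separately,
$$Y\le1+\frac{X+Y}3+\frac{4K}M.$$
Together with $X+Y\le2Y+2\Lambda$, this yields $X+Y\le6+24K/M+6\Lambda$. ∎

## B Proof of Lemma 3

We may assume $\omega>0$. Admissibility gives $\omega\le b$ and $\sum th\|d\|\le1$. By (6), the point $\tilde u=\hat u+\theta\bar d$ equals $(Bu+b\bar w)/(B+b)$. Hence
$$B^+u^+=\Big(1-\frac\omega b\Big)Bu+\frac\omega b(B+b)\tilde u,$$
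and the two coefficients are nonnegative with sum $B^+$. The tangent inequality for $\phi$ at $\tilde u$, applied to $u$ and to $x^*$, gives
$$(B+b)\phi(\tilde u)\le B\phi(u)+b\phi(x^*)+b\langle\nabla\phi(\tilde u),\bar w-x^*\rangle.$$
By convexity of $\phi$ it follows that
$$B^+\phi(u^+)\le B\phi(u)+\omega\phi(x^*)+\omega\langle\nabla\phi(\tilde u),\bar w-x^*\rangle.$$

Let $P(w)=\nabla\phi(\hat u)+\theta\nabla^2\phi(\hat u)(w-v)$, so that $\nabla\phi(\tilde u)=P(\bar w)+\delta$. The function $w\mapsto\langle P(w)+\delta,w-x^*\rangle$ is convex because $\nabla^2\phi(\hat u)\succeq0$. By Jensen's inequality,
$$B^+\phi(u^+)\le B\phi(u)+\omega\phi(x^*)+\sum t\langle P(w)+\delta,w-x^*\rangle.$$
For each piece, $s-P(w)-h\|d\|d\in\partial\psi(w)$. Therefore
$$B^+\psi(u^+)\le B\psi(u)+\sum t\psi(w)\le B\psi(u)+\omega\psi(x^*)+\sum t\langle s-P(w)-h\|d\|d,w-x^*\rangle.$$

Put $E=\sum th\|d\|^3=4\sum te$. Writing $w-x^*=(v-x^*)+d$, we have
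$$\sum t\langle h\|d\|d-\delta,w-x^*\rangle=\langle v^+-v,v-x^*\rangle+E-\omega\langle\delta,\bar d\rangle.$$
Add the inequalities for $\phi$ and $\psi$, and expand $\frac12\|v^+-x^*\|^2$. The terms $\langle v^+-v,v-x^*\rangle$ cancel, leaving
$$\Phi(\sigma^+)-\Phi(\sigma)\le\sum t\langle s,w-x^*\rangle-E+\omega\langle\delta,\bar d\rangle+\tfrac12\|v^+-v\|^2.$$

Assumption 3 gives $\|\delta\|\le\frac12\mathcal H\theta^2\|\bar d\|^2=\frac h{10}\|\bar d\|^2$. By Jensen's inequality, $\omega\langle\delta,\bar d\rangle\le E/10$. By the Jensen and Cauchy–Schwarz inequalities,
$$\|v^+-v\|\le\frac{11}{10}\sum th\|d\|^2\le\frac{11}{10}\Big(\sum th\|d\|\Big)^{1/2}E^{1/2}\le\frac{11}{10}E^{1/2}.$$
Since $1-\frac1{10}-\frac{121}{200}\ge\frac14$, we obtain (7).

For (8), the inequality $\|d\|\le r+\|d\|^3/r^2$ and the identity $hr=1/b$ show that the load is at most $2t/b+4te/r^2$. Since $B'+t\le B+b$, formula (6) gives
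$$\frac tb\le(5r\mathcal H)^{1/3}\int_{B'}^{B'+t}x^{-2/3}\,dx.$$
It remains to note that $6\cdot5^{1/3}<11$. ∎

## C Proof of Lemma 4

Call the right-hand side of (7) the *value* of the phase. By Lemma 3, a renewal does not increase the value.

*Termination.* Let $\mathcal V$ be the value of the memory when Plan$(q,T)$ starts. Any state $\sigma=(B,u,v)$ reached at a renewal satisfies
$$\Phi(\sigma)\le\mathcal V-\sum t\big[\langle\nabla q(w),w-x^*\rangle+e\big],$$
where the sum is over the pieces appended so far in this call. Let $\ell$ be an affine minorant of $f-f(x^*)$. Then $\Phi(\sigma)\ge B\ell(u)=C+\sum t\ell(w)$, where $C$ depends only on the memory.

The strongly convex quadratic $\ell(w)+\langle\nabla q(w),w-x^*\rangle$ is bounded below, and $\sum t\le T$. Hence $\sum te$ stays bounded. By (8), so does the total appended load. A renewal occurs only when the load of the list equals $1$, so there are finitely many renewals.

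*Inequality (9).* Put $\xi_l=-\langle\nabla q_l(w_l),w_l-x^*\rangle-e_l$. The function $w\mapsto\langle\nabla q_l(w),w-x^*\rangle$ is convex. So if the memory has value $\mathcal V$ before plan $l$, the copy has value at most $\mathcal V+T_l\xi_l$ after it.

If there was no renewal, Commit changes the value of the memory by exactly $\gamma_l\xi_l$. Otherwise Lemma 3 and convexity of $\Phi$ bound the new value by
$$\Big(1-\frac{\gamma_l}{T_l}\Big)\mathcal V+\frac{\gamma_l}{T_l}(\mathcal V+T_l\xi_l)=\mathcal V+\gamma_l\xi_l.$$
In both cases the list stays admissible, the weight grows by $\gamma_l$, and the moment grows by $\gamma_lw_l$. Closing the final memory would thus give a state with weight $\Gamma_J$ and average $\bar x$. Applying (7) to it proves (9).

*Inequality (10).* Suppose plan $l$ makes $R_l$ renewals and appends pieces of total load $\Lambda_l$. Let $\lambda_l$ be the load of the memory after commit $l$, with $\lambda_0=0$.

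If $R_l=0$, then $\lambda_l\le\lambda_{l-1}+\Lambda_l$. If $R_l\ge1$, then $\lambda_l=0$ and $R_l\le\lambda_{l-1}+\Lambda_l$. In both cases $R_l+\lambda_l\le\lambda_{l-1}+\Lambda_l$, so $\sum_lR_l\le\sum_l\Lambda_l$.

Plan $l$ and commit $l$ make no $\phi$-call if $R_l=0$, and at most $2R_l+3\le5R_l$ calls otherwise. The total is therefore at most $1+5\sum_l\Lambda_l$. Summing (8) over the pieces of plan $l$ gives
$$\Lambda_l\le11(r\mathcal H)^{1/3}\big[(\Gamma_{l-1}+T_l)^{1/3}-\Gamma_{l-1}^{1/3}\big]+\frac{4T_le_l}{r^2}.$$
Finally, $x^{1/3}-y^{1/3}\le(x-y)/x^{2/3}$ for $x>y\ge0$. ∎

## D Auxiliary Results

**Lemma 5.** Let Assumptions 1–3 and (5) hold, and put
$$\mathcal R=W_{k_0}\big(F(x^0)-F^*\big)+\alpha\|x^0-x^*\|_{\mathbf V}^2+\tfrac12\|x^0-x^*\|^2.$$
Then Algorithm 2 satisfies
$$\mathbb EF(x^K)-F^*\le\frac{\mathcal R}{W_K},\qquad\mathbb E\mathcal N_\phi\le n+2640\,\Sigma_H(rW_K)^{1/3}+\frac{320\,\mathcal R}{r^2}.$$

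**Proof.** There are finitely many sample paths, so all expectations are finite. Let $\mathbb E_k$ denote expectation given the sets drawn before iteration $k$.

For every block $i$, let $\tilde z^k_{(i)}$ and $\tilde e_{k,i}$ be the output and average dissipation of the plan that would be made if $i$ were selected at iteration $k$. These are determined before $S_k$ is drawn. Put $\Delta^k=\tilde z^k-z^{k-1}$ and
$$\tilde\xi_{k,i}=-\langle\nabla q_{k,i}(\tilde z^k_{(i)}),\tilde z^k_{(i)}-x^*_{(i)}\rangle-\tilde e_{k,i}.$$

*Step 1: the separable terms.* Fix $i$, put $f_i=\phi_i+\psi_i$, and let $k_1<\dots<k_J$ be the iterations at which $i$ is selected. Define
$$\gamma_0=B_{k_1,i},\qquad\gamma_l=B_{k_{l+1},i}-B_{k_l,i}\quad(0<l<J),\qquad\gamma_J=W_K-B_{k_J,i}.$$
If $J=0$, put $\gamma_0=W_K$. In either case the $\gamma_l$ sum to $W_K$. For the analysis we add a final Commit$(\gamma_J)$ when $J\ge1$, which Lemma 1(b) allows.

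Every sequence $\zeta_k$ that changes only when $i$ is selected satisfies
$$\sum_{l=0}^J\gamma_l\zeta_{k_l}=W_{k_0}\zeta_{k_0}+\sum_{k=k_0+1}^K\big[a_k\zeta_{k-1}+c_{k,i}(\zeta_k-\zeta_{k-1})\big].\tag{12}$$
This follows by induction on $K$. Passing from $K-1$ to $K$ adds $a_K$ to the last weight. If $i\in S_K$, it then transfers the weight $c_{K,i}$ from $\zeta_{K-1}$ to $\zeta_K$.

For $\zeta_k=z^k_{(i)}$, steps 1 and 4 of Algorithm 2 show that the right-hand side of (12) is $W_Kx^K_{(i)}$. Thus the point $\bar x$ of Lemma 4 is $x^K_{(i)}$.

Next take $\zeta_{k_0}=f_i(x^0_{(i)})-f_i(x^*_{(i)})$, and $\zeta_k=\tilde\xi_{k,i}$ whenever $i\in S_k$. Since $p_{k,i}c_{k,i}=a_k$, the $k$-th bracket in (12) has conditional expectation $a_k\tilde\xi_{k,i}$. Inequality (9), which is trivial when $J=0$, now gives
$$W_K\,\mathbb E\big[f_i(x^K_{(i)})-f_i(x^*_{(i)})\big]\le W_{k_0}\big[f_i(x^0_{(i)})-f_i(x^*_{(i)})\big]+\tfrac12\|x^0_{(i)}-x^*_{(i)}\|^2+\sum_ka_k\mathbb E\tilde\xi_{k,i}.\tag{13}$$

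*Step 2: the coupling term.* We have $\mathbb E_k[x^k-y^k]=(a_k/W_k)\Delta^k$. By conditional independence, the bound $1/p_{k,i}\le M_i$ and (5),
$$\mathbb E_k\|x^k-y^k\|_{\mathbf A}^2=\frac{a_k^2}{W_k^2}\Big[\|\Delta^k\|_{\mathbf A}^2+\sum_i\Big(\frac1{p_{k,i}}-1\Big)\|\Delta^k_{(i)}\|_{\mathbf A_{ii}}^2\Big]\le\frac{a_k^2}{W_k^2}Q_k,$$
where $Q_k=\sum_ip_{k,i}\|\Delta^k_{(i)}\|_{\mathbf V_i}^2$. Since $a_k^2\le2\alpha W_k$, Assumption 2 gives
$$W_k\mathbb E_kg(x^k)\le W_kg(y^k)+a_k\langle\nabla g(y^k),\Delta^k\rangle+\alpha Q_k.$$
Apply the tangent inequality at $y^k$ to $x^{k-1}$ with weight $W_{k-1}$, and to $x^*$ with weight $a_k$. By the definition of $y^k$,
$$W_k\mathbb E_k\big[g(x^k)-g(x^*)\big]\le W_{k-1}\big[g(x^{k-1})-g(x^*)\big]+a_k\langle\nabla g(y^k),\tilde z^k-x^*\rangle+\alpha Q_k.\tag{14}$$

*Step 3: summation.* By the definition of $q_{k,i}$,
$$a_k\nabla q_{k,i}(\tilde z^k_{(i)})=a_k\nabla_ig(y^k)+2\alpha p_{k,i}\mathbf V_i\Delta^k_{(i)}.$$
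Expanding squares in each block, we obtain
$$a_k\sum_i(\tilde\xi_{k,i}+\tilde e_{k,i})=-a_k\langle\nabla g(y^k),\tilde z^k-x^*\rangle-\alpha Q_k+\alpha\|z^{k-1}-x^*\|_{\mathbf V}^2-\alpha\mathbb E_k\|z^k-x^*\|_{\mathbf V}^2.\tag{15}$$
Add (14) and (15), take expectations and sum over $k$. Then add (13) for all $i$. The result is
$$W_K\big(\mathbb EF(x^K)-F^*\big)+\sum_{k,i}a_k\mathbb E\tilde e_{k,i}\le\mathcal R.\tag{16}$$
Both terms on the left are nonnegative. This proves the first claim.

*Step 4: the number of calls.* For a plan made in block $i$ at iteration $k$, we have $T_l=16c_{k,i}$ and $\Gamma_{l-1}+T_l=B_{k,i}+16c_{k,i}\ge W_k$. Take expectations in (10) and use $p_{k,i}c_{k,i}=a_k$ again:
$$\mathbb E\mathcal N_\phi\le n+880\,r^{1/3}\Sigma_H\sum_k\frac{a_k}{W_k^{2/3}}+\frac{320}{r^2}\sum_{k,i}a_k\mathbb E\tilde e_{k,i}.$$
The first sum is at most $\int_0^{W_K}x^{-2/3}dx=3W_K^{1/3}$. The second is at most $\mathcal R$ by (16). ∎

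## E Proof of Theorem 1

The parameters give $W_{k_0}=0$ and $\alpha\le2W_K/K^2\le D^2/(2D_{\mathbf V}^2)$. Hence $\mathcal R\le D^2$, and Lemma 5 bounds the expected error by $\varepsilon$. The choice of $r$ gives
$$\Sigma_H\Big(\frac{rD^2}\varepsilon\Big)^{1/3}=\frac{D^2}{r^2}=\Sigma_H^{6/7}\Big(\frac{D^3}\varepsilon\Big)^{2/7},\tag{17}$$
so Lemma 5 also gives the bound on $\mathbb E\mathcal N_\phi$. Each selection of a block makes one $g$-call, and the bound on $\mathbb E\mathcal N_g$ follows from Lemma 1(c). ∎

## F Proof of Theorem 2

First apply Theorem 1 with accuracy $\mu D^2$ and $D_{\mathbf V}=\sqrt{\kappa\mu}\,D$. Call its output $\hat x^0$. In expectation this costs $O(n\log2M+\tau\sqrt\kappa)$ $g$-calls and $O(n+\Sigma_H^{6/7}(D/\mu)^{2/7})$ $\phi$-calls.

Put $D_l^2=2^{-l}D^2$. For $l=0,1,\dots$, obtain $\hat x^{l+1}$ by running Algorithm 2 from $\hat x^l$ with
$$k_0=M,\qquad K=\lceil4\max\{M,\sqrt\kappa\}\rceil,\qquad W_K=\frac8\mu,\qquad r=\Big(\frac{\mu D_l^6}{\Sigma_H^3}\Big)^{1/7}.$$
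These choices give $W_{k_0}\le W_K/8$, $2\alpha\kappa\le W_K/4$ and $1/\mu=W_K/8$. By (11), the quantity $\mathcal R$ of this run satisfies
$$\mathcal R\le\Big(W_{k_0}+2\alpha\kappa+\frac1\mu\Big)\big(F(\hat x^l)-F^*\big)\le\frac{W_K}2\big(F(\hat x^l)-F^*\big).$$
Apply Lemma 5 conditionally on $\hat x^l$. By induction, $\mathbb EF(\hat x^l)-F^*\le\mu D_l^2$, and hence $\mathbb E\mathcal R\le4D_l^2$ in run $l$.

By Lemma 5, run $l$ makes $O(n+\Sigma_H^{6/7}(D_l/\mu)^{2/7})$ $\phi$-calls in expectation. The logarithm in Lemma 1(c) vanishes because $k_0\ge M_i$. Since $n\le\tau M$, the run makes $O(\tau(M+\sqrt\kappa))$ $g$-calls in expectation.

Stop after $\lceil\log_2(\mu D^2/\varepsilon)\rceil$ runs. The numbers $D_l^{2/7}$ decrease geometrically, so summing the costs proves the theorem. ∎

## G Proof of Theorem 3

*Step 1: a chain function.* Let $\chi$ be the $C^2$ function with $\chi(t)=0$ for $t\le1$ and $\chi''(t)=\max\{0,1-|t-2|\}$. It is convex, $\chi'$ and $\chi''$ take values in $[0,1]$, and $\chi''$ is $1$-Lipschitz. Also $\chi(2)=1/6$, and $\chi(t)=t-2$ for $t\ge3$.

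For orthonormal vectors $v_1,\dots,v_T\in\mathbb R^\nu$, define
$$\Xi(x)=\sum_{j=1}^T\chi(x_{j-1}-x_j),\qquad x_0:=3T,\quad x_j:=\langle v_j,x\rangle.$$
The linear part of the map $x\mapsto(x_{j-1}-x_j)_j$ has norm at most $2$, and its rows have norm at most $\sqrt2$. Hence $\|\nabla\Xi\|\le2\sqrt T$, $\|\nabla^2\Xi\|\le4$, and $\nabla^2\Xi$ is $6$-Lipschitz.

The function $\Xi$ is nonnegative and vanishes at $3T\sum_jv_j$, a point of norm $3T^{3/2}$. If $x_T\le1/2$, the differences $x_{j-1}-x_j$ have mean at least $2$. Jensen's inequality then gives $\Xi(x)\ge T/6$.

*Step 2: hiding the chain from distant queries.* For $R\ge3T^{3/2}$ put
$$Z(x)=3\sqrt T\sqrt{R^2+\|x\|^2}-6\sqrt T\,R,\qquad U=Z-\Xi,\qquad\hat\Xi=\Xi+R\,\chi(U/R).$$
The map $(a,b)\mapsto a+R\chi((b-a)/R)$ is convex and nondecreasing in both arguments. So $\hat\Xi$ is convex, and clearly $\hat\Xi\ge\Xi$.

For $\|x\|\le R$ we have $Z<0$, so $\hat\Xi=\Xi$. In particular, $\hat\Xi$ has minimum $0$ at the same point as $\Xi$. For $\|x\|>10R$, the bound $\Xi(x)\le3T+2\sqrt T\|x\|$ gives $U>3R$. In that region $\hat\Xi=Z-2R\ge R$, which does not depend on the $v_j$.

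With $\chi'$ and $\chi''$ evaluated at $U/R$,
$$\nabla^2\hat\Xi=(1-\chi')\nabla^2\Xi+\chi'\nabla^2Z+\frac{\chi''}R\nabla U\nabla U^\top.$$
Here $\|\nabla U\|\le5\sqrt T$, so the coefficients $\chi'$ and $\chi''$ are $(5\sqrt T/R)$-Lipschitz in $x$. Also $\|\nabla^2Z\|\le3\sqrt T/R$, and $\nabla^2Z$ is $O(\sqrt T/R^2)$-Lipschitz. We can therefore fix $R=R(T)$, independent of $\nu$ and the $v_j$, such that $\nabla^2\hat\Xi$ has norm at most $7$ and is $7$-Lipschitz.

*Step 3: the instance.* For $g$-calls let $p=2$ and $C_i=L_i$. For $\phi$-calls let $p=3$ and $C_i=\mathcal H_i$. Put $\Sigma=\sum_iC_i^{1/p}$. Let $\mathcal N\ge n$ bound the expected number of calls of the given kind on every problem of the class. Define
$$T_i=\Big\lfloor\frac{6\mathcal NC_i^{1/p}}\Sigma\Big\rfloor,\qquad\eta=\frac17\Big(\frac{D\Sigma}{3(6\mathcal N)^{3/2}}\Big)^p,\qquad s_i=\Big(\frac{7\eta}{C_i}\Big)^{1/p}.$$
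Then $5\mathcal N\le\sum_iT_i\le6\mathcal N$.

For each block with $T_i\ge1$, independently draw a uniformly random orthonormal system of $T_i$ vectors in $\mathbb R^\nu$. Let $\hat\Xi_i$ be the function of Step 2, with $R_i=R(T_i)$, and put $F_i(x_{(i)})=\eta\,\hat\Xi_i(x_{(i)}/s_i)$. If $T_i=0$, put $F_i=0$.

For $p=2$, take $g=\sum_iF_i$, $\phi=\psi=0$ and $\mathbf A=\operatorname{diag}(L_i\mathbf I)$. For $p=3$, take $\phi_i=F_i$ and $g=\psi=0$. The smoothness assumptions hold because $7\eta/s_i^p=C_i$. We have $F^*=0$, attained at a point of squared norm
$$\sum_i9T_i^3s_i^2\le9(7\eta)^{2/p}\Big(\frac{6\mathcal N}\Sigma\Big)^2\sum_iT_i\le D^2.$$
A call of the given kind reveals local information about one $F_i$. A call of the other kind reveals nothing.

*Step 4: each query reveals at most one link.* Measure queries to block $i$ in the variable $x=x_{(i)}/s_i$, and treat the output as one further query to every block. For $j\le T_i$, call the $j$-th query to block $i$ *harmless* if either $\|x\|>10R_i$, or $|\langle v_l,x\rangle|<1/2$ for all $l\ge j$.

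Consider a modified oracle. It answers this query using $Z-2R_i$ when $\|x\|>10R_i$. Otherwise it uses the function of Step 2 with $\Xi$ truncated to its first $j$ terms. Queries with $j>T_i$ are answered truthfully. The modified oracle is correct on harmless queries: in the first case by Step 2, and in the second because the omitted terms vanish near $x$.

Under the modified oracle, the $j$-th query to block $i$ is determined by the method's randomness, the vectors of the other blocks, and $v_1,\dots,v_{j-1}$. Given these, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $\nu-T_i$. For $\|x\|\le10R_i$, Chebyshev's inequality gives
$$\mathbb P\big(|\langle v_l,x\rangle|\ge\tfrac12\big)\le\frac{400R_i^2}{\nu-T_i}.$$
There are at most $\sum_iT_i^2$ triples $(i,j,l)$. So for large $\nu$, all queries with $j\le T_i$ are harmless with probability at least $3/4$.

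On this event the runs with the true and modified oracles coincide. If block $i$ received fewer than $T_i$ calls, its output is harmless. Steps 1 and 2 then give $F_i(\hat x_{(i)})\ge\eta T_i/6$.

*Step 5: the error.* By Markov's inequality, the method makes at most $4\mathcal N$ calls with probability at least $3/4$. In that case the blocks with fewer than $T_i$ calls have total chain length at least $5\mathcal N-4\mathcal N=\mathcal N$. Thus $F(\hat x)\ge\eta\mathcal N/6$ with probability at least $1/2$. Averaging the method's guarantee over the instance gives
$$\varepsilon\ge\frac{\eta\mathcal N}{12}\ge c'\,\frac{(D\Sigma)^p}{\mathcal N^{3p/2-1}}\tag{18}$$
for an absolute constant $c'>0$. For $p=2$, taking $\mathcal N=n+\sup\mathbb E\mathcal N_g$ proves the bound on $g$-calls.

*Step 6: the additive term.* Suppose $\sup\mathbb E\mathcal N_\phi\le n/8$. Choose a block $i$ and a sign $\varsigma$ uniformly and independently. Let $\phi_i(x)=C(\langle e_1,x\rangle-\varsigma D)^2$, where $e_1$ is the first basis vector, and let all other terms be zero. This problem is in the class for every $C>0$.

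With probability at least $3/4$ the method makes at most $n/2$ calls. With probability at least $1/2$ its first $\lfloor n/2\rfloor$ calls miss block $i$. So with probability at least $1/4$ it never queries that block. This event, and the output on it, do not depend on $\varsigma$. The expected error is therefore at least $CD^2/4$, which exceeds $\varepsilon$ for large $C$.

Hence $\sup\mathbb E\mathcal N_\phi>n/8$. Applying (18) with $p=3$ and $\mathcal N=8\sup\mathbb E\mathcal N_\phi$ completes the proof. ∎

## H Proof of Theorem 4

The subproblem has a solution, since $\Psi$ has an affine minorant and the models grow cubically. Let $s=(\nabla m_i(w_{(i)}))_i$, so that $-s\in\partial\Psi(w)$.

Consider any moment at which the total weight is $B>0$ and the weighted average is $\bar x$. With sums over all steps so far, convexity gives
$$B\big(\Psi(\bar x)-\Psi(x^*)\big)\le-\sum t\langle s,w-x^*\rangle.$$
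Apply (7) to every phase of every block, including the phases still open, and add the results to this inequality. Writing $e_i$ for the dissipation of the piece in block $i$, we get
$$B\big(F(\bar x)-F^*\big)+\sum_i\sum te_i\le\tfrac12D^2.\tag{19}$$

Each renewal closes a list of load $1$. By (8), (19) and (17), the number of renewals so far is at most
$$11\,\Sigma_H\Big(\frac{rD^2}\varepsilon\Big)^{1/3}+\frac{2D^2}{r^2}=13\,\Sigma_H^{6/7}\Big(\frac{D^3}\varepsilon\Big)^{2/7}.$$
Every step except possibly the last makes a renewal, so the method stops. Initialization costs $n$ calls and each renewal costs at most two. At termination $B=D^2/\varepsilon$, and (19) gives $F(\bar x)-F^*\le\varepsilon/2$. ∎
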